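# Jeffreys' Prior on Hölder Classes Via Spline Sieves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study limits of Jeffreys' priors along spline sieves in a class of densities whose square roots have $r$ derivatives, the last being Hölder continuous with exponent $m$. The class is taken small enough to keep the densities away from zero. On the unit interval there is a transition at $m=1/2$, for every $r$. If $m<1/2$, every limit point has full support, and its posterior is consistent throughout the class and converges at the minimax rate at interior densities. If $m\ge 1/2$, the priors converge to Jeffreys' prior on an $r$-dimensional subfamily. For densities of two or more variables, with $r=0$ and regular grids, the limit is a point mass for every $m$. For cubes and $\ell^q$ ellipsoids of root densities, we also find the limit of the uniform distributions on largest packings of the whole model.

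**Keywords and phrases:** Non-informative prior, Jeffreys' prior, sieve, packing number, Hölder class, posterior convergence rate

## 1 Introduction

Jeffreys' rule is the best known way of letting a parametric model choose its own prior; see Kass and Wasserman (1996). Its formula involves a determinant and has no direct meaning in infinite dimensions. Ghosal, Ghosh and Ramamoorthi (1997), building on Dembski (1990), removed the determinant from the definition. They showed that in a regular family Jeffreys' prior is the limit of uniform distributions on Hellinger packings, and they proposed any limit point of such distributions as a non-informative prior on a compact model. They did not evaluate these limits in infinite dimensions. For their main example, a Hölder class of root densities, they used instead a mixture of the uniform distributions, with weights supplied by the statistician.

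Later work has largely followed the mixture. Ghosal, Ghosh and van der Vaart (2000) obtained optimal rates for priors built from brackets, and Kleijn and Zhao (2019) gave further consistency theorems for net priors. The limiting construction has been applied to parametric regression by Bornkamp (2012). Abbott and Machta (2023) found that Jeffreys' prior can become severely concentrated as a model acquires more parameters. We know of no result deciding whether it survives the passage to a Hölder class, and whether what survives is of statistical use.

We answer these questions when the limit is taken along spline sieves. The model $\mathcal P$ consists of densities $g^2$ on $[0,1]$, where $g$ has $r$ bounded derivatives and $g^{(r)}$ satisfies a Hölder condition of order $m$. We assume that the bounds keep $g$ away from zero. The sieve $\mathcal P_N$ consists of the members of $\mathcal P$ for which $g^{(r)}$ is piecewise linear. Packing $\mathcal P_N$ produces its Jeffreys prior $\pi_N$, and we let the mesh of the knots tend to zero. No weights or scale parameters are chosen.

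The outcome depends on $m$, and not on the total smoothness $s=r+m$ or the placement of the knots. In Section 3 we show that for $m<1/2$ every limit point gives mass between $\exp(-C\varepsilon^{-1/s})$ and $\exp(-c\varepsilon^{-1/s})$ to a small uniform $\varepsilon$-ball about an interior density. The posterior then converges at the rate $n^{-s/(2s+1)}$, with no logarithmic factor. In Section 4 we show that for $m\ge1/2$ all the mass moves to the densities whose roots are polynomials of degree at most $r$. For densities of $d\ge2$ variables, where we treat $r=0$ and regular grids, the limit is always the point mass at the uniform density.

A heuristic count suggests the threshold. A smooth perturbation changes an increment over a distance $h$ by a fraction $h^{1-m}$ of its permitted range. By symmetry the loss of volume is of second order, and there are $h^{-d}$ such increments. The total, $h^{2-2m-d}$, tends to zero only if $d=1$ and $m<1/2$.

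The proofs view $\pi_N$ as a random surface with hard constraints at every distance. For the positive result we use a pair of opposite shifts which slow down near a constraint, an idea of Richthammer (2007) adapted to surfaces by Miłoś and Peled (2015). The latter control nearly active constraints between neighbours by reflection positivity. Here all scales must be controlled at once, and we do this by convexity and covering numbers. The negative results use the FKG inequality and the $L^2$ method for convex bodies, for which see Klartag (2009).

We do not prove that the limit point is unique when $m<1/2$. Nor do we treat packings of the whole Hölder class, as opposed to packings of its sieves. In Section 5 we do pack the whole model for cubes and ellipsoids, and there the two constructions agree.

## 2 Preliminaries

We write $\|\cdot\|$ for the supremum norm on $[0,1]^d$, $|x|=|x_1|+\dots+|x_d|$, and
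$$[u]_m=\sup_{x\ne y}\frac{|u(x)-u(y)|}{|x-y|^m}.$$
The Hellinger distance $H$ is the $L^2$ distance between root densities. An $\varepsilon$-lattice in a compact metric space is a set of largest possible cardinality whose points are at least $\varepsilon$ apart. The letters $c,C$ denote positive constants which may change from line to line and never depend on the knots.

Fix an integer $r\ge0$, a number $0<m\le1$ and positive constants $L_1,\dots,L_{r+1}$, and put $s=r+m$. When $d\ge2$ we take $r=0$. The model is
$$\mathcal P=\Big\{g^2:\ g\ge0,\ \int g^2=1,\ \|g^{(j)}\|\le L_j\ (1\le j\le r),\ [g^{(r)}]_m\le L_{r+1}\Big\}. \tag{2.1}$$
**We assume throughout that $dL_1<1$.** Since $g$ takes the value 1 somewhere, this gives $\|g-1\|\le dL_1<1$.

Let $W$ be the set of functions with integral zero which satisfy the derivative and Hölder bounds in (2.1). It is symmetric, convex and compact in the supremum norm. The formula
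$$p_w=(z(w)+w)^2,\qquad z(w)=\Big(1-\int w^2\Big)^{1/2},$$
defines a bijection from $W$ to $\mathcal P$, by which we identify the two sets. We have $\sqrt3/2\le z\le1$ and
$$c\|w-w'\|\le\|p_w-p_{w'}\|\le C\|w-w'\|. \tag{2.2}$$
By compactness the uniform and Hellinger topologies agree on $\mathcal P$. We call $p_w$ *interior* if $w\in\alpha W$ for some $\alpha<1$, that is, if all the bounds in (2.1) hold strictly.

For $d=1$, let $T_N\subset[0,1]$ be any finite sets of knots, containing 0 and 1, whose mesh $h_N$ tends to zero. Let $W_N$ consist of those $w\in W$ for which $w^{(r)}$ is linear between consecutive knots. For $d\ge2$, let $T_N=\{0,1/N,\dots,1\}^d$ and $h_N=1/N$, and let $W_N$ consist of those $w\in W$ which are multilinear on each cell. The sieve is $\mathcal P_N=\{p_w:w\in W_N\}$.

The set $W_N$ is a convex body in a finite dimensional space. Denote its uniform distribution by $\nu_N$. In $L^2$-orthonormal coordinates $\theta$, the Fisher information is $4(I+\theta\theta^T/z^2)$, whose determinant is proportional to $z^{-2}$. Jeffreys' prior on $\mathcal P_N$ is therefore
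$$\pi_N(dw)\propto z(w)^{-1}\,\nu_N(dw). \tag{2.3}$$
By Theorems 8.2.1 and 8.3.1 of Ghosal, Ghosh and Ramamoorthi (1997), it is the limit as $\varepsilon\to0$ of the uniform distributions on $\varepsilon$-lattices of $(\mathcal P_N,H)$.

It is convenient to separate the highest derivative from the others. Put
$$u=\frac{w^{(r)}-w^{(r)}(0)}{L_{r+1}},\qquad \xi=(w'(0),\dots,w^{(r)}(0)).$$
The pair $(u,\xi)$ determines $w$ linearly, and
$$\|w\|_{(r)}:=\max_{0\le j\le r}\|w^{(j)}\|\le C(\|u\|+|\xi|).$$
Let $K_N$ be the set of piecewise linear (or multilinear) $u$ with $u(0)=0$ and $[u]_m\le1$, and let $\mu_N$ be its uniform distribution. If $\omega$ is the uniform distribution on $\prod_{j=1}^r[-L_j,L_j]$, then
$$\nu_N=(\mu_N\times\omega)(\,\cdot\mid\mathcal E),\qquad \mathcal E=\{\|w^{(j)}\|\le L_j,\ 1\le j\le r\}. \tag{2.4}$$
For $r=0$ there is no $\xi$ and no conditioning.

The inequalities defining $K_N$ need be checked only at the knots. To see this, round each coordinate of $x$ up or down to a knot according as its relative position in its cell does or does not exceed a uniform random variable. Use independent variables for different coordinates, and the same ones for all $x$. The rounded points satisfy $u(x)=Eu(\hat x)$ and $E|\hat x-\hat y|=|x-y|$, so the claim follows from Jensen's inequality.

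We shall use the following bound of Kolmogorov and Tihomirov (1961). A set of functions on $[0,1]$ on which $\|v\|_{(r)}+[v^{(r)}]_m$ is bounded can be divided into at most
$$\exp(C\varepsilon^{-1/(r+m)}),\qquad 0<\varepsilon\le1, \tag{2.5}$$
sets of uniform diameter at most $\varepsilon$.

Part (a) of the next lemma is a form of the inequality of Anderson (1955).

**Lemma 2.1** *Let $P$ be the uniform distribution on a symmetric convex body $A$, and let $M$ be a seminorm.*

*(a) If $A$ is the union of $k$ sets of $M$-diameter at most $t$, then $P(M\le t)\ge1/k$.*

*(b) If $M\le1$ on $A$ and $P(M\le1/2)\ge1/k$, then $P(M>1-\eta)\le2\eta\log k$ for $0<\eta\le1/2$.*

PROOF. For some $v$, the set $A_v=\{u\in A:M(u-v)\le t\}$ has probability at least $1/k$. Since $A\cap\{M\le t\}$ contains $\frac12A_v+\frac12(-A_v)$, part (a) follows from the Brunn–Minkowski inequality. Next,
$$A\cap\{M\le1-\eta\}\supset 2\eta\,(A\cap\{M\le1/2\})+(1-2\eta)A.$$
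The same inequality gives $P(M\le1-\eta)\ge k^{-2\eta}\ge1-2\eta\log k$. ∎

For $d=1$, part (a) and (2.5) give
$$\mu_N(\|u\|\le\tau)\ge\exp(-C\tau^{-1/m}),\qquad0<\tau\le1. \tag{2.6}$$
In particular, the probability of $\mathcal E$ in (2.4) is bounded away from zero.

## 3 A Non-Degenerate Limit

In this section $d=1$ and $0<m<1/2$. The main result is a bound on prior mass that does not deteriorate as knots are added.

**Theorem 3.1** *Let $d=1$, $m<1/2$ and $0<\alpha<1$. There are $c,C,\varepsilon_0>0$, depending only on $\alpha$ and the model, such that*
$$\exp(-C\varepsilon^{-1/s})\le\pi_N(\|p-p_0\|\le\varepsilon)\le\exp(-c\varepsilon^{-1/s}) \tag{3.1}$$
*whenever $p_0=p_{w_0}$ with $w_0\in\alpha W$, $\varepsilon\le\varepsilon_0$ and $h_N\le c\varepsilon^{1/s}$. The upper bound holds for all $p_0\in\mathcal P$. The same bounds hold for every weak limit point $\pi^*$ of $\{\pi_N\}$. In particular, $\pi^*$ is non-atomic and its support is $\mathcal P$.*

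The exponent in (3.1) is the one in the entropy bound (2.5). This has the following statistical consequence.

**Corollary 3.1** *Let $d=1$ and $m<1/2$, let $\pi^*$ be any limit point of $\{\pi_N\}$, and let $X_1,X_2,\dots$ be i.i.d. with density $p_0\in\mathcal P$. The posterior based on $\pi^*$ is almost surely consistent. If $p_0$ is interior, then for a sufficiently large constant $M$,*
$$\pi^*\big(H(p,p_0)>Mn^{-s/(2s+1)}\mid X_1,\dots,X_n\big)\to0\quad\text{in probability}. \tag{3.2}$$
*Relation (3.2) also holds for the priors $\pi_{N(n)}$, provided $h_{N(n)}=O(n^{-1/(2s+1)})$.*

The rate in (3.2) is the minimax rate for smoothness $s$; see Yang and Barron (1999). The last assertion places no upper limit on the number of knots.

By (2.6), balls about the origin have enough mass. The difficulty is to move them, since a translation takes almost all of $K_N$ outside $K_N$ when there are many nearly active constraints. The following lemma provides a substitute.

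**Lemma 3.1** *Let $m<1/2$ and $0<\alpha<1$. There is $b=b(m,\alpha)\in(0,1/48]$ with the following property. Let $0=t_0<\dots<t_k=1$ be knots with $\ell\le t_j-t_{j-1}\le2\ell$. Let $f$ be a Lipschitz function with*
$$f(0)=0,\qquad[f]_m\le\alpha,\qquad|f'|\le b\ell^{m-1}.$$
*Then for $0<\delta\le b$,*
$$\mu_N\Big(\|u-f\|\le3b\ell^m,\ \max_j|u(t_j)-f(t_j)|\le\delta\ell^m\Big)\ge3^{-k}\mu_N(\|u\|\le\delta\ell^m). \tag{3.3}$$

PROOF. Call $B_j=[t_{j-1},t_j]$ a block, and call an interval between consecutive knots of $T_N$ a cell. For knots $x<y$ define the slack
$$\sigma_{xy}(u)=(y-x)^m-|u(y)-u(x)|.$$
Let $\eta\in(0,1/2]$ be a constant to be chosen, and put $\kappa=\eta\ell^{m-1/2}$. For $t$ in the interior of a cell and $u\in K_N$, set
$$\rho(t;u)=\min\Big\{1,\ \min\frac{\sigma_{xy}(u)}{\kappa\,(y-x)^{1/2}}\Big\},$$
where the inner minimum is over knots $x<t<y$ with $y-x\le\ell$. This function takes values in $[0,1]$, is constant in $t$ on each cell, and is even and concave in $u$. Let $\bar\rho_j(u)$ be its average over $B_j$.

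*Step 1: $\rho$ is usually equal to one.* Let $P$ be the uniform distribution on any symmetric convex body contained in $K_N$, and fix $t$. For $i\ge0$ put $h=2^{-i}\ell$, and define the seminorm
$$M_i(u)=\max\Big\{\frac{|u(y)-u(x)|}{(y-x)^m}:\ x,y\in T_N,\ x<t<y,\ h/2<y-x\le h\Big\},$$
an empty maximum being zero. We have $M_i\le1$ on $K_N$.

The seminorm $M_i$ depends only on the restriction of $u-u(t)$ to $[t-h,t+h]\cap[0,1]$. By scaling and (2.5), these restrictions fall into $k_0$ classes of uniform diameter at most $h^m/8$, where $k_0$ depends only on $m$. Each class has $M_i$-diameter at most $1/2$, so both parts of Lemma 2.1 apply.

If $\rho(t;u)<1$, then $M_i(u)>1-\eta2^{-i(1/2-m)}$ for some $i$. Hence
$$P(\rho(t;u)<1)\le2\eta\log k_0\sum_{i\ge0}2^{-i(1/2-m)}.$$
The series converges because $m<1/2$. Choose $\eta=\eta(m)$ so that the right side is at most $1/4$. Averaging over a block and using Markov's inequality gives $P(\bar\rho_j\ge1/2)\ge1/2$.

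The sets $\{\bar\rho_j\ge1/2\}$ are symmetric and convex. We may therefore start from $K_N\cap\{\|u\|\le\delta\ell^m\}$ and intersect with them one at a time, losing at most half the volume each time. The resulting symmetric convex body
$$A=\{u\in K_N:\ \|u\|\le\delta\ell^m,\ \bar\rho_j(u)\ge1/2\text{ for all }j\}$$
satisfies
$$\mu_N(A)\ge2^{-k}\mu_N(\|u\|\le\delta\ell^m). \tag{3.4}$$

*Step 2: the shift.* Put $b=\min\{\eta/24,(1-\alpha)/6\}$, and let $a_j$ be the average of $f'$ over $B_j$. For $u\in A$ define a piecewise linear function $V_u$ by
$$V_u(0)=0,\qquad V_u'(t)=a_j\,\frac{\rho(t;u)}{\bar\rho_j(u)},\quad t\in B_j.$$
It agrees with $f$ at each $t_j$ and is monotone on each block. Thus $\|V_u-f\|\le2b\ell^m$.

We check that $u+V_u\in K_N$. For knots with $0<y-x\le\ell$, the definition of $\rho$ gives
$$|V_u(y)-V_u(x)|\le2b\ell^{m-1}\,\frac{(y-x)^{1/2}}{\kappa}\,\sigma_{xy}(u)\le\frac{2b}{\eta}\,\sigma_{xy}(u)\le\sigma_{xy}(u).$$
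For $y-x>\ell$, the increment of $u+V_u$ is at most
$$2\delta\ell^m+4b\ell^m+\alpha(y-x)^m\le(y-x)^m$$
in absolute value. So the map $S^+u=u+V_u$ sends $A$ into $K_N$, and indeed into the event on the left of (3.3).

*Step 3: the change of volume.* Give the space of piecewise linear functions vanishing at 0 the Euclidean norm $|u|_*=(\int u'^2)^{1/2}$. For $u,v\in A$, let $\Delta_j^2$ be the integral of $(u'-v')^2$ over $B_j$ and its neighbouring blocks. By the Cauchy–Schwarz inequality,
$$|\rho(t;u)-\rho(t;v)|\le\Delta_j/\kappa,\qquad t\in B_j,$$
and the same bound holds for $\bar\rho_j$. Since $\bar\rho_j\ge1/2$ on $A$,
$$|V_u'(t)-V_v'(t)|\le\frac{6b\ell^{m-1}}{\kappa}\Delta_j\le\frac{\Delta_j}{4\sqrt\ell},\qquad t\in B_j. \tag{3.5}$$
Squaring and integrating gives $|V_u-V_v|_*^2\le\frac38|u-v|_*^2$. Hence $S^+$ and $S^-u=u-V_u$ are injective Lipschitz maps on $A$.

Let $D$ be the derivative of $u\mapsto V_u$, which exists almost everywhere. Its complex eigenvalues satisfy $|\lambda_i|^2\le3/8$. The slope of $u$ on a cell $I$, multiplied by $|I|^{1/2}$, is an orthonormal coordinate. By (3.5), the corresponding row of $D$ has squared length at most $|I|/(16\ell)$. Schur's inequality now yields
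$$\sum_i|\lambda_i|^2\le\operatorname{tr}(DD^T)\le\frac1{16\ell}\le\frac k8.$$
Consequently
$$|\det(I+D)\det(I-D)|=\prod_i|1-\lambda_i^2|\ge\exp\Big(-2\sum_i|\lambda_i|^2\Big)\ge e^{-k/4}.$$
As $V_{-u}=V_u$ and $A=-A$, we have $S^-A=-S^+A$. The two images thus have equal volume, and
$$\operatorname{vol}(S^+A)=\int_A\frac{|\det(I+D)|+|\det(I-D)|}{2}\ge e^{-k/8}\operatorname{vol}(A).$$
Together with (3.4) and $2e^{1/8}<3$, this proves (3.3). ∎

PROOF OF THEOREM 3.1. Knots $t_j$ as in Lemma 3.1 exist whenever $4h_N\le\ell\le1/5$: take $k$ with $5\ell/4\le1/k\le7\ell/4$, and move each $j/k$ to the nearest knot.

*Step 1: bounds for $\mu_N$.* We show that for small $\tau$ and $h_N\le c\tau^{1/m}$,
$$\mu_N(\|u-f\|\le\tau)\ge\exp(-C\tau^{-1/m})\quad\text{if }f(0)=0,\ [f]_m\le\alpha, \tag{3.6}$$
and
$$\mu_N(\|u\|\le\tau)\le\exp(-c\tau^{-1/m}). \tag{3.7}$$

For (3.6), let $J$ be the least integer with $2J^{-m}\le\tau$, and let $f_J$ interpolate $f$ linearly at the points $i/J$. Then $[f_J]_m\le\alpha$, $|f_J'|\le J^{1-m}$ and $\|f-f_J\|\le J^{-m}$. Apply Lemma 3.1 to $f_J$ with $\ell=b^{1/(1-m)}/J$ and $\delta=b$. Since $3b\ell^m\le J^{-m}$ and $k\le1/\ell$, (3.6) follows from (2.6).

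For (3.7), take $b=b(m,1/2)$ and $\delta=b/9$, and define $\ell$ by $\tau=\delta\ell^m$. Consider the $4^k$ functions $f$ which are linear on the blocks and satisfy $f(0)=0$ and $f(t_j)\in\{0,3\tau,6\tau,9\tau\}$ for $j\ge1$. Each has $|f'|\le b\ell^{m-1}$ and $[f]_m\le b$. The corresponding events in (3.3) are disjoint. Hence $\mu_N(\|u\|\le\tau)\le(3/4)^k$, and $k\ge1/(2\ell)$ gives (3.7).

*Step 2: the upper bound.* By (2.2) and (2.3), it is enough to estimate
$$q_\varepsilon(v)=\nu_N(\|w-v\|\le\varepsilon).$$
Here $v$ ranges over the space $\mathcal C$ of continuous functions with integral zero. The function $q_\varepsilon$ is even, and it is log-concave by the Brunn–Minkowski inequality. Therefore $q_\varepsilon(v)\le q_\varepsilon(0)$.

If $w\in W$ and $\|w\|\le\varepsilon$, the mean value theorem for $r$-th differences gives
$$\|w^{(r)}\|\le2^r\varepsilon h^{-r}+L_{r+1}(rh)^m$$
for small $h$. Taking $h=\varepsilon^{1/s}$ shows that $\|u\|\le C\varepsilon^{m/s}$. The upper bound now follows from (2.4) and (3.7).

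*Step 3: the lower bound.* Put $\alpha_1=(1+\alpha)/2$. For $v\in\alpha_1W$ and small $\tau$, the set $\{\|w-v\|_{(r)}\le\tau\}$ lies in $\mathcal E$. It contains a product of balls of radius $c\tau$ in the variables $u$ and $\xi$. Using (3.6) with $\alpha_1$ in place of $\alpha$, and absorbing the factor $c\tau^r$, we obtain
$$\nu_N(\|w-v\|_{(r)}\le\tau)\ge\exp(-C\tau^{-1/m}),\qquad h_N\le c\tau^{1/m}. \tag{3.8}$$
If $r=0$, this is the required bound.

Suppose $r\ge1$, and put $\ell=\varepsilon^{1/s}$. Let $U$ and $U_r$ be the unit balls of $\|\cdot\|$ and $\|\cdot\|_{(r)}$ in $\mathcal C$. There is a constant $C_0\ge1$ such that
$$U_r\subset C_0\ell^{-m}W+C_0\ell^rU. \tag{3.9}$$
Indeed, extend $v\in U_r$ beyond $[0,1]$ by its Taylor polynomials of degree $r$ at the end points. Convolve it, at bandwidth $\ell$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,r-1$ vanish. The result $v_\ell$ satisfies $\|v-v_\ell\|\le C\ell^r$, $\|v_\ell\|_{(r)}\le C$ and $\|v_\ell^{(r+1)}\|\le C/\ell$. Hence $[v_\ell^{(r)}]_m\le C\ell^{-m}$, and subtracting the mean of $v_\ell$ gives (3.9).

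Take $\tau=(\alpha_1-\alpha)\ell^m/C_0$. By (2.5), with $(r-1,1)$ in place of $(r,m)$, the set $v+\tau U_r$ is covered by $e^{C/\ell}$ uniform balls of radius $\varepsilon$ centred in it. If $v\in\alpha_1W$, (3.8) shows that one of these balls has mass at least $e^{-C_1/\ell}$, for a constant $C_1$. Thus the set
$$G=\{v\in\mathcal C:\ q_\varepsilon(v)\ge e^{-C_1/\ell}\},$$
which is convex by log-concavity, satisfies
$$\alpha_1W\subset G+\tau U_r\subset G+(\alpha_1-\alpha)W+\varepsilon U.$$
We cancel $W$ from the two sides, as in Rådström (1952). For every continuous linear functional $\Lambda$ on $\mathcal C$, the inclusion gives $\alpha\sup_W\Lambda\le\sup_{G+\varepsilon U}\Lambda$. By the Hahn–Banach theorem, $\alpha W$ lies in the closure of $G+\varepsilon U$, and so in $G+2\varepsilon U$. Therefore $q_{3\varepsilon}(w_0)\ge e^{-C_1/\ell}$ for all $w_0\in\alpha W$. This proves (3.1).

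The bounds pass to limit points by the portmanteau theorem, after a change of constants. The upper bound excludes atoms. The lower bound gives full support, since interior densities are dense in $\mathcal P$. ∎

PROOF OF COROLLARY 3.1. The densities are bounded away from zero, so both $\int p_0\log(p_0/p)$ and $\int p_0\log^2(p_0/p)$ are at most $C\|p-p_0\|^2$. Hence $\pi^*$ charges every Kullback–Leibler neighbourhood of every $p_0\in\mathcal P$. As $\mathcal P$ is compact, consistency follows from Schwartz (1965).

Theorem 2.1 of Ghosal, Ghosh and van der Vaart (2000), which allows the prior to depend on $n$, gives a posterior rate $\varepsilon_n\to0$ with $n\varepsilon_n^2\to\infty$ under two conditions. The logarithm of the Hellinger $\varepsilon_n$-packing number must be at most $n\varepsilon_n^2$. The set on which both integrals above are at most $\varepsilon_n^2$ must have prior mass at least $e^{-Cn\varepsilon_n^2}$. By (2.5) and (3.1), both hold when $\varepsilon_n$ is a large multiple of $n^{-s/(2s+1)}$. ∎

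## 4 Degenerate Limits

We now show that in all the remaining cases of Section 2 the limit is finite dimensional. Let $\mathcal P^{\rm pol}$ be the $r$-dimensional family of those $g^2\in\mathcal P$ for which $g$ is a polynomial of degree at most $r$. For $r=0$ its only member is the uniform density.

**Theorem 4.1** *Suppose that $d=1$ and $1/2\le m\le1$, or that $d\ge2$, $r=0$ and $0<m\le1$. Then $\pi_N$ converges weakly to Jeffreys' prior on $\mathcal P^{\rm pol}$. For $r=0$ this is the point mass at the uniform density.*

The posterior of the limit is thus inconsistent at every density outside $\mathcal P^{\rm pol}$. We need two lemmas, in which expectations refer to $\mu_N$.

**Lemma 4.1** *For knots $x,y,y'$ and continuous increasing functions $\varphi,\psi$,*
$$\operatorname{Cov}\big(\varphi(u(y)-u(x)),\ \psi(u(y')-u(y))\big)\le0. \tag{4.1}$$

PROOF. The values of $u-u(y)$ at the knots other than $y$ are uniformly distributed on a polytope which is closed under coordinatewise maximum and minimum. Their density $f$ therefore satisfies $f(v\vee v')f(v\wedge v')\ge f(v)f(v')$. Under such a density, increasing functions have non-negative covariance. This is the FKG inequality; see Karlin and Rinott (1980). The first function in (4.1) is decreasing in these values and the second is increasing. ∎

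**Lemma 4.2** *If $d\ge2$ and $m<1$, then $Eu(x)^2\le CN^{-2m}\log N$ for all knots $x$ and all large $N$.*

PROOF. Rescale so that the knots form $\Gamma=\{0,\dots,N\}^d$. Then $K_N$ becomes the polytope $K$ of functions on $\Gamma$, modulo constants, which satisfy $|u(x)-u(y)|\le|x-y|^m$. We must show that $F(u)=u(x)-u(0)$ has variance at most $C\log N$.

For an edge $e=(x_0,x_1)$ joining neighbouring points, write $d_eu=u(x_1)-u(x_0)$. Give the space the Euclidean norm $|u|_*^2=\sum_e(d_eu)^2$. Gradients and Laplacians of functions on $K$ refer to this norm.

*Step 1: a local inequality.* We claim that if $\varphi$ belongs to the Sobolev space $H^1(K)$ and has zero trace on $K\cap\{d_eu=1\}$, then
$$\int_K\varphi^2\le C\int_K|\nabla\varphi|_*^2, \tag{4.2}$$
with $C$ depending only on $d$ and $m$.

Put $\gamma=2-2^m>0$. By concavity, $a^m+a'^m-(a+a')^m\ge\gamma\min(a,a')^m$ for positive $a,a'$. Suppose $u$ satisfies the Hölder inequalities on a set $S\subset\Gamma$. The values at a new point $x'$ which preserve them form an interval of length
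$$\min_{y,y'\in S}\big\{u(y)-u(y')+|x'-y|^m+|x'-y'|^m\big\}\ge\gamma\operatorname{dist}(x',S)^m. \tag{4.3}$$

Define $R$ by $\gamma R^m=6$, and let $B=\{y\in\Gamma:|y-x_0|<R\}$. For large $N$, some point of $\Gamma\setminus B$ lies within $R+1$ of $x_0$, and we normalize $u$ to vanish there. Fix admissible values outside $B$, and let $Q\subset\mathbb R^B$ be the convex set of their admissible extensions. Its dimension and diameter are bounded in terms of $d$ and $m$.

We construct a point $v\in Q$ at which only one constraint is active. Take $v(x_0)$ to be the midpoint of its interval, and put $v(x_1)=v(x_0)+1$. By (4.3), the constraints between $x_0$ and $\Gamma\setminus B$ have slack at least 3. Those between $x_1$ and $\Gamma\setminus B$ then have slack at least 1. Add the other points of $B$ one at a time, always taking the midpoint. In the end $d_ev=1$, and every other constraint involving $B$ has slack at least $\gamma/2$.

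It follows that $Q$ contains the ordinary half-ball $Q_0$ with centre $v$ and radius $\gamma/4$ whose flat face lies in $\{d_eu=1\}$. For smooth $\varphi$, write $|\partial_B\varphi|^2=\sum_{y\in B}(\partial\varphi/\partial u(y))^2$. Integration along the normals to the flat face gives
$$\int_{Q_0}\varphi^2\le C\int_{Q}|\partial_B\varphi|^2+C\int_{Q\cap\{d_eu=1\}}\varphi^2. \tag{4.4}$$
If $\bar\varphi$ is the mean of $\varphi$ on $Q$, the Poincaré inequality for convex sets [Payne and Weinberger (1960)] gives
$$\int_Q(\varphi-\bar\varphi)^2\le(\operatorname{diam}Q)^2\int_Q|\partial_B\varphi|^2.$$
Also $\operatorname{vol}(Q_0)\bar\varphi^2\le2\int_{Q_0}\varphi^2+2\int_Q(\varphi-\bar\varphi)^2$, and $\operatorname{vol}(Q)\le C\operatorname{vol}(Q_0)$. Hence (4.4) remains true with $Q$ in place of $Q_0$.

Now integrate over the values outside $B$. The indicator of a point has squared norm at most $2d$, so $|\partial_B\varphi|^2\le C|\nabla\varphi|_*^2$. The resulting inequality extends to $H^1(K)$ by density. When the trace vanishes it is (4.2).

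*Step 2: the Neumann problem.* On a bounded convex domain, if $F\in L^2$ has mean zero, the weak solution of $-\Delta f=F$ with zero normal derivative belongs to $H^2$ and satisfies
$$\int\sum_{i,j}(\partial_i\partial_jf)^2\le\int F^2 \tag{4.5}$$
in orthonormal coordinates. See Grisvard (1985): Theorem 3.1.1.1 gives the inequality for smooth convex domains, and the approximation in the proof of Theorem 3.2.1.3 carries it to general ones.

Apply this on $K$, where $F$ has mean zero by symmetry, and put $\varphi_e=d_e(\nabla f)$. The boundary condition says that $\nabla f$ is tangent to each facet. So $\varphi_e$ has zero trace on $\{d_eu=1\}$. By the definition of the norm,
$$\sum_e\varphi_e^2=|\nabla f|_*^2,\qquad\sum_e|\nabla\varphi_e|_*^2=\sum_{i,j}(\partial_i\partial_jf)^2.$$
Summing (4.2) over the edges and using (4.5), we get $E|\nabla f|_*^2\le C\,EF^2$. Therefore
$$EF^2=E\langle\nabla F,\nabla f\rangle_*\le|\nabla F|_*\,(C\,EF^2)^{1/2},$$
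and so $EF^2\le C|\nabla F|_*^2$.

Finally, $|\nabla F|_*^2=\sup_uF(u)^2/|u|_*^2$. Expand $u$ in the cosine eigenfunctions of the grid, indexed by $k\in\{0,\dots,N\}^d$. When normalized these are bounded by $CN^{-d/2}$, and their eigenvalues are at least $c|k|^2/N^2$. Thus
$$|\nabla F|_*^2\le CN^{2-d}\sum_{k\ne0}|k|^{-2}\le C\log N.\qquad∎$$

PROOF OF THEOREM 4.1. It suffices to show that $\mu_N$ converges to the point mass $\delta_0$. Indeed, under $\delta_0\times\omega$ the set $\mathcal E$ has positive probability and its boundary has probability zero. So (2.4) will show that $\nu_N$ converges to the uniform distribution on the polynomials of degree at most $r$ in $W$, and (2.3) will give the result. Since the sets $K_N$ are equicontinuous, it is enough to show that the variances of the values of $u$ tend to zero.

Increments have mean zero, so Lemma 4.1 gives
$$E(u(y')-u(x))^2\le E(u(y)-u(x))^2+E(u(y')-u(y))^2. \tag{4.6}$$
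If $m>1/2$, applying this along a shortest path of neighbouring knots gives $Eu(x)^2\le d\,h_N^{2m-1}\to0$. If $d\ge2$ and $m\le1/2$, Lemma 4.2 applies.

There remains the case $d=1$, $m=1/2$. Let expectations now refer to a limit point $\mu$ of $\{\mu_N\}$. By equicontinuity, (4.1) and (4.6) hold under $\mu$ for all points of $[0,1]$.

For a dyadic interval $I$, let $v(I)$ be the variance of the increment of $u$ over $I$. Then $v(I)\le|I|$. By (4.6), the sum of $v(J)$ over the $2^k$ equal subintervals $J$ of $I$ increases with $k$. Call its limit $\bar v(I)$. This set function is additive, and $v(I)\le\bar v(I)\le|I|$. Suppose, for a contradiction, that $\bar v([0,1])=2a>0$.

Put $t=4/a$ and $\lambda=te^t$. We claim that
$$\bar v(I)\ge a|I|\quad\text{implies}\quad\bar v(I)-v(I)\ge|I|/\lambda^2. \tag{4.7}$$
Let $Y_1,\dots,Y_{2^k}$ be the increments over the equal subintervals of $I$, divided by $|I|^{1/2}$, and let $S_j=Y_1+\dots+Y_j$. The Hölder condition gives $|S_j|\le1$ and $|Y_j|\le2^{-k/2}$.

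We compare covariances as in Newman (1980). Both $e^{tx}$ and $\lambda x-e^{tx}$ increase on $[-1,1]$, so two applications of (4.1) give
$$\operatorname{Cov}(e^{tS_{j-1}},e^{tY_j})\ge\lambda\operatorname{Cov}(S_{j-1},e^{tY_j})\ge\lambda^2\operatorname{Cov}(S_{j-1},Y_j).$$
Let $\Pi_j=\prod_{i\le j}Ee^{tY_i}$, which is at least one. The last covariance is non-positive, and therefore
$$\frac{Ee^{tS_j}}{\Pi_j}\ge\frac{Ee^{tS_{j-1}}}{\Pi_{j-1}}+\lambda^2\operatorname{Cov}(S_{j-1},Y_j).$$
Summing over $j$ yields
$$\frac{e^t}{\Pi_{2^k}}\ge1-\frac{\lambda^2}{2}\Big(\sum_jEY_j^2-\frac{v(I)}{|I|}\Big).$$
Now let $k\to\infty$. Then $\sum_jEY_j^2\to\bar v(I)/|I|\ge a$. By symmetry $Ee^{tY_j}\ge1+t^2EY_j^2/2$, so $\liminf\Pi_{2^k}\ge e^{t^2a/2}$. Since $e^{t-t^2a/2}=e^{-4/a}<1/2$, (4.7) follows.

At each dyadic level, the intervals with $\bar v(I)\ge a|I|$ have total length at least $a$, because $\bar v(I)\le|I|$ and the total is $2a$. By (4.7),
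$$\bar v([0,1])-\sum_{|I|=2^{-k}}v(I)\ge a/\lambda^2\qquad\text{for all }k.$$
This contradicts the definition of $\bar v([0,1])$. Hence all dyadic increments vanish, and $\mu=\delta_0$. ∎

## 5 Packing the Whole Model

For models described by coefficients, the sieves can be dispensed with. Let $\phi_1,\phi_2,\dots$ be orthonormal in $L^2([0,1]^d)$ and orthogonal to the constants. Let $a_j>0$ with $\sum a_j^2<1$. For $1\le q\le\infty$ put
$$\Theta_q=\{\theta:\|(\theta_j/a_j)\|_{\ell^q}\le1\},\qquad g_\theta=z(\theta)+\sum_j\theta_j\phi_j,$$
where $z(\theta)=(1-\sum\theta_j^2)^{1/2}$. Assume that $g_\theta\ge0$ for all $\theta\in\Theta_q$. The model $\{g_\theta^2\}$ is then compact, and the Hellinger distance is the $\ell^2$ distance between the points $(z(\theta),\theta)$ of the unit sphere.

**Theorem 5.1** *Under these assumptions, the uniform distributions on Hellinger $\varepsilon$-lattices of $\Theta_q$ converge weakly as $\varepsilon\to0$, however the lattices are chosen. For $q=\infty$, the limit has density proportional to $1/z(\theta)$ with respect to the product of the uniform distributions on $[-a_j,a_j]$. For $q<\infty$, it is the point mass at the uniform density.*

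The proof rests on invariance under local isometries, a classical principle in the construction of measures on metric spaces; see Mycielski (1974) and Dembski (1990).

PROOF OF THEOREM 5.1. Let $\pi^*$ be a limit point. Suppose $R$ is a distance preserving map from a relatively open set $O\subset\Theta_q$ into $\Theta_q$. We first show that
$$\pi^*(F)\le\pi^*(RF)\qquad\text{for compact }F\subset O. \tag{5.1}$$
Let $S$ be an $\varepsilon$-lattice, and let $\delta$ be so small that the open $\delta$-neighbourhood $F^\delta$ lies in $O$. The points of $R(S\cap F^\delta)$, together with those of $S$ outside $(RF)^{\delta+\varepsilon}$, are at least $\varepsilon$ apart. Since $S$ has the largest possible cardinality,
$$\#(S\cap F^\delta)\le\#(S\cap(RF)^{\delta+\varepsilon}).$$
Letting $\varepsilon\to0$ along the subsequence, and then $\delta\to0$, proves (5.1).

Let $q=\infty$. Fix $j$, let $y$ denote the other coordinates, and let $\varphi$ be the polar angle of $(z,\theta_j)$. The model takes the form $\{|\varphi|\le\beta(y)\}$, where $\beta$ is continuous and bounded away from zero. The rotation $\varphi\mapsto\varphi+t$ preserves distances, and maps the relatively open set $\{|\varphi+t|<\beta(y)\}$ into the model.

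Each of the faces $\{\varphi=\pm\beta(y)\}$ has infinitely many disjoint images under these rotations, so it is null by (5.1). Between the faces, (5.1) applied to $t$ and $-t$ shows that $\pi^*$ is invariant under shifts of $\varphi$. Hence $\varphi$ is uniformly distributed given $y$. Now $d\theta_j=z\,d\varphi$. Under the probability proportional to $z\,d\pi^*$, therefore, each $\theta_j$ is uniform on $[-a_j,a_j]$ given all the other coordinates. This identifies that probability as the product measure.

Let $q<\infty$, and put $z_0=(1-\sum a_j^2)^{1/2}$, a lower bound for $z$. Fix $k$ and $\gamma>0$, and let $O=\{\theta_k>\gamma\}$. Rotate $(z,\theta_k)$ through the angle $-t$, where $t=\arctan\gamma$. On $O$, this leaves $\theta_k$ non-negative and reduces it by at least $z_0\sin t$. It thus reduces $\sum|\theta_i/a_i|^q$ by at least $\zeta=(z_0\sin t/a_k)^q$.

Choose a small $\tau>0$ with $\tan\tau<z_0$ and $(1+\tau)^q-1\le\zeta$. For $j>k$, follow the first rotation by a rotation of $(z,\theta_j)$ through the angle $\tau a_j$. This keeps $z$ positive and increases $|\theta_j|/a_j$ by at most $\tau$. The composition therefore maps $O$ isometrically into $\Theta_q$. If $|\theta_j|\le z_0\tau a_j/4$ initially, then $\theta_j\ge z_0\tau a_j/4$ afterwards. By (5.1),
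$$\pi^*\big(\theta_k\ge2\gamma,\ |\theta_j|\le z_0\tau a_j/4\big)\le\pi^*\big(\theta_j\ge z_0\tau a_j/4\big).$$
Since $\theta_j/a_j\to0$ at every point of $\Theta_q$, letting $j\to\infty$ gives $\pi^*(\theta_k\ge2\gamma)=0$. The same argument applies to $-\theta_k$. As $k$ and $\gamma$ are arbitrary, $\pi^*$ is concentrated at $\theta=0$. ∎

**Remark 5.1** Jeffreys' priors on the sieves $\{\theta_j=0\text{ for }j>N\}$ have the same limits as in Theorem 5.1. For $q=\infty$ this is immediate from the calculation leading to (2.3). For $q<\infty$ it follows because, under the uniform distribution on the sieve, exchangeability gives $E|\theta_j/a_j|^q\le1/N$.

**Remark 5.2** With a wavelet basis and the usual weights, $\Theta_2$ describes a Sobolev ball and $\Theta_\infty$ a ball for an equivalent norm on a Hölder space. In the latter case the limit is, up to the factor $1/z$, a uniform wavelet series prior of the kind studied by Giné and Nickl (2011). Comparison with Theorem 4.1 shows that equivalent norms on the same function space can lead to a non-degenerate Jeffreys prior or to a degenerate one.
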